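# A Short Proof of the Bayesian Regret Bound for Randomized Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the Bayesian regret bound of Osband, Van Roy, Russo and Wen for tabular randomized least-squares value iteration. An explicit coupling between the algorithm's noise and the unknown environment replaces their stochastic dominance arguments, and no bound on the sampled value functions is needed. We recover both of their inequalities, constants included, from a slightly stronger one.

## 1. Introduction

A reinforcement learning agent must sometimes act for many periods before it observes anything new. Randomized least-squares value iteration (RLSVI) encourages such exploration in a simple way: it fits a value function to data perturbed by Gaussian noise and follows the greedy policy for an episode. The main theorem of Osband, Van Roy, Russo and Wen (2019), henceforth OVRW, shows that this is efficient. Under a Dirichlet prior, the Bayesian regret over $L$ episodes of length $H$ is $\tilde O(H^2\sqrt{|\mathcal X||\mathcal A|L})$.

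The analysis is much longer than the algorithm, running to ten lemmas and four corollaries. Most of it goes into showing that RLSVI is optimistic on average. OVRW develop criteria for a stochastic order, compare Dirichlet with Beta variables, compare Beta with Gaussian densities, and propagate the order through two Bellman recursions. They then need a bound on the largest value function ever sampled.

In this paper, we prove the theorem from three observations.

1. The positive part of the sampled value function satisfies a Bellman inequality that telescopes. Its size never has to be estimated.
2. The error of a Dirichlet posterior mean is a sum of bounded martingale increments. Rounding these to random signs produces Gaussian noise whose conditional mean, given the environment, is exactly that error. Optimism then follows from $\mathbb E\max\ge\max\mathbb E$.
3. The noise that the agent collects along its trajectory is controlled by thresholds that depend on its visit counts.

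Beyond Dirichlet conjugacy and the law of large numbers, we use only basic properties of expectations and Gaussian variables.

## 2. Literature review

RLSVI originates with Wen (2014). Osband, Van Roy and Wen (2016) sketched a Bayesian regret analysis. Osband and Van Roy (2017) proved the required Gaussian–Dirichlet comparison by a long case analysis, and remarked that a more elegant method should exist. OVRW shortened that comparison at the cost of a constant, and theirs is the simplest earlier treatment of the theorem that we know. We keep their division of regret into optimism and on-policy Bellman error, along with the usual sums over visit counts.

Later results address different statements. Russo (2019) bounds the worst-case regret of RLSVI with larger noise and a larger dependence on the number of states. Agrawal, Chen and Jiang (2021) improve that bound for a variant that clips its value functions. Our use of positive parts resembles clipping, but occurs only in the analysis. Goo and Hong (2026) prove minimax Bayesian bounds for exact posterior sampling. They use that the sampled and true models have the same conditional law, a property that RLSVI lacks.

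Our tools have precedents. Elder (2016) applied Azuma's inequality to the martingale of posterior means to show that Beta, and hence Dirichlet, distributions are sub-Gaussian. We use the same martingale. Comparing bounded multiplicative systems with independent signs goes back to Jakubowski and Kwapień (1979); see also Karagulyan (2020). Passing from signs to Gaussians at a cost of $\sqrt{\pi/2}$ is classical (Ledoux and Talagrand, 1991, Chapter 4). Lemma 2 combines these two facts and is not new. A related replacement of noise by Gaussians appears in recent work on linear bandits (arXiv:2612.40460). The threshold inequality behind Lemma 4 is familiar from Lai and Robbins (1976) and from prophet inequalities (Samuel-Cahn, 1984). Our contribution is the regret analysis built from these tools, in particular a single coupling that handles all states and periods at once.

## 3. Reinforcement learning problem

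We use the setting of Section 6 of OVRW. The state set $\mathcal X$ and action set $\mathcal A$ are finite, and we write $N=|\mathcal X||\mathcal A|$. Episode $\ell$ starts at a state $x_0^\ell$ drawn independently from a fixed distribution. In period $t\in\{0,\dots,H-1\}$, the agent takes an action $a_t^\ell$ and so visits the triple $y_t^\ell=(t,x_t^\ell,a_t^\ell)$. It then observes an outcome $(r_{t+1}^\ell,x_{t+1}^\ell)\in\{0,1\}\times\mathcal X$ drawn from a distribution $P_{y_t^\ell}$. The unknown environment is $\mathcal M=(P_y)_y$.

**Assumption 1 (Dirichlet prior).** *The $P_y$ are independent, with $P_y\sim\mathrm{Dirichlet}(\alpha_y)$ and $\mathbf 1^\top\alpha_y=\beta\ge3$.*

The state reached after the last period is a dummy with no effect on values or decisions. OVRW write their assumption for $t\le H-2$ and apply it to the final reward as well, in their Lemma 5. Assumption 1 makes this convention explicit.

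Let $V_t^\pi(x)$ be the expected remaining reward in $\mathcal M$ under policy $\pi$, starting from state $x$ in period $t$. The optimal values satisfy $V_H^*=0$ and
$$
V_t^*(x)=\max_a P_{t,x,a}^\top U_t^*,\qquad U_t^*(r,x'):=r+V_{t+1}^*(x').
$$
Note that $U_t^*$ takes values in $[0,H]$ and depends only on the distributions $P_y$ of periods after $t$. If the agent follows policy $\pi_\ell$ in episode $\ell$, then
$$
\mathrm{BayesRegret}(L)=\sum_{\ell=1}^L\mathbb E\left[V_0^*(x_0^\ell)-V_0^{\pi_\ell}(x_0^\ell)\right].
$$

Let $\mathcal H_{\ell-1}$ denote the observations made before episode $\ell$, and let the vector $\nu_{\ell,y}$ count the outcomes seen at $y$ in that history. Set
$$
n_\ell(y)=\mathbf 1^\top\nu_{\ell,y},\qquad m_\ell(y)=\beta+n_\ell(y),\qquad \bar P_{\ell,y}=\frac{\alpha_y+\nu_{\ell,y}}{m_\ell(y)}.
$$
By conjugacy, given $\mathcal H_{\ell-1}$ the $P_y$ are independent $\mathrm{Dirichlet}(\alpha_y+\nu_{\ell,y})$ vectors with means $\bar P_{\ell,y}$.

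## 4. Randomized least-squares value iteration

We take the parameters of OVRW: noise variance $v=3H^2$, prior mean $H$ and prior variance $\lambda=v/\beta$. Before each episode, RLSVI adds fresh $\mathcal N(0,v)$ noise to every stored reward. It then runs least-squares value iteration, regularizing each entry with weight $v/\lambda=\beta$ toward a fresh $\mathcal N(H,\lambda)$ sample.

With a tabular representation, each fitted entry is a weighted average whose injected noise has variance $(\beta^2\lambda+n_\ell(y)v)/m_\ell(y)^2=v/m_\ell(y)$. The algorithm therefore sets $V_{\ell,H}=0$ and computes, backward in $t$ and for each $y=(t,x,a)$,
$$
Q_\ell(y)=\frac{\beta H+\nu_{\ell,y}^\top U_{\ell,t}}{m_\ell(y)}+w_\ell(y),\qquad V_{\ell,t}(x)=\max_aQ_\ell(t,x,a). \tag{1}
$$
Here $U_{\ell,t}(r,x')=r+V_{\ell,t+1}(x')$ and
$$
w_\ell(y)=\sqrt{3H^2/m_\ell(y)}\;Z_\ell(y),
$$
where the $Z_\ell(y)$ are standard Gaussians, independent of one another, of $\mathcal M$ and of the past. The policy $\pi_\ell$ is greedy for $Q_\ell$.

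## 5. Regret bound

### 5.1 Bayesian regret bound

Write $z^+=\max\{z,0\}$ and $\log_+z=\max\{1,\log z\}$.

**Theorem 1 (Bayesian regret of RLSVI).** *Under Assumption 1, for every $L\in\mathbb N$, the algorithm (1) satisfies*
$$
\mathrm{BayesRegret}(L)\le H^2\min\left\{2\sqrt{\beta NL},\ \beta N\log\left(1+\frac LN\right)\right\}+2H^2\sqrt{6NL\log N}. \tag{2}
$$
*In particular,*
$$
\mathrm{BayesRegret}(L)\le 6H^2\sqrt{\beta NL\log_+(1+NHL)}\,\log_+\left(1+\frac LN\right) \tag{3}
$$
*and*
$$
\mathrm{BayesRegret}(L)\le 5\beta H^3N\sqrt{\log_+(1+NHL)}\,\log_+\left(1+\frac LN\right)+2H^2\sqrt{6NL\log N}. \tag{4}
$$

Inequalities (3) and (4) are Theorem 1 of OVRW, and both are immediate from (2). Since $\beta\ge3$, the first entry of the minimum gives the bound $(2+2\sqrt2)H^2\sqrt{\beta NL\log_+N}$, which implies (3). The second entry gives (4). The rest of the paper proves (2).

### 5.2 Regret decomposition

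We first bound the amount by which RLSVI overestimates the value of its own policy.

**Lemma 1 (On-policy Bellman error).** *For every episode $\ell$,*
$$
\mathbb E\left[V_{\ell,0}(x_0^\ell)-V_0^{\pi_\ell}(x_0^\ell)\right]\le\mathbb E\sum_{t=0}^{H-1}\left(\frac{\beta H}{m_\ell(y_t^\ell)}+w_\ell(y_t^\ell)^+\right).
$$

*Proof.* We drop the index $\ell$. Let $W_t(r,x')=r+V_{t+1}(x')^+$. Since $W_t\ge U_t$ and $W_t\ge0$, we have $\nu_y^\top U_t\le(\alpha_y+\nu_y)^\top W_t$. Actions are greedy, so $V_t(x_t)=Q(y_t)$, and (1) gives
$$
V_t(x_t)^+\le\frac{\beta H}{m(y_t)}+w(y_t)^++\bar P_{y_t}^\top W_t. \tag{5}
$$
We may take the positive part on the left because the right side is nonnegative.

Condition on the history, the current noise, and the current trajectory up to $a_t$. This determines $y_t$ and $W_t$. The outcomes seen so far in this episode come from earlier periods, so the conditional mean of $P_{y_t}$ is still $\bar P_{y_t}$. Hence
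$$
\mathbb E[\bar P_{y_t}^\top W_t]=\mathbb E[r_{t+1}+V_{t+1}(x_{t+1})^+].
$$
Take expectations in (5) and sum over $t$. The value terms telescope, the rewards sum to $\mathbb E[V_0^\pi(x_0)]$, and $V_0(x_0)\le V_0(x_0)^+$. ∎

### 5.3 Optimism via coupling

To turn Lemma 1 into a regret bound, we need $\mathbb E[V_{\ell,0}(x_0^\ell)]\ge\mathbb E[V_0^*(x_0^\ell)]$. Given the history, $V_{\ell,0}$ is a function of the noise alone and $V_0^*$ is a function of $\mathcal M$ alone. To compare their means, we are free to couple the noise and $\mathcal M$ in any way. We use the following fact, proved in Appendix A.1.

**Lemma 2 (From bounded increments to Gaussians).** *Let $(d_i)$ be a countable family of $[-1,1]$-valued random variables, measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that $\mathbb E\prod_{i\in S}d_i=0$ for every finite nonempty set $S$. Then, on an enlarged probability space, there are independent standard Gaussians $(\zeta_i)$ with $\mathbb E[\zeta_i\mid\mathcal G]=\sqrt{2/\pi}\,d_i$.*

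**Lemma 3 (Optimism).** *For every episode $\ell$, $\ \mathbb E[V_{\ell,0}(x_0^\ell)]\ge\mathbb E[V_0^*(x_0^\ell)]$.*

*Proof.* Fix the history, drop the index $\ell$, and draw $\mathcal M$ from the posterior. We will construct independent variables $w(y)\sim\mathcal N(0,3H^2/m(y))$ such that
$$
\mathbb E[w(y)\mid\mathcal M]=(P_y-\bar P_y)^\top U_t^*\qquad\text{for all }y=(t,x,a). \tag{6}
$$

This suffices. Run (1) with this noise, and suppose that $\mathbb E[V_{t+1}\mid\mathcal M]\ge V_{t+1}^*$, as is the case for $t=H-1$. Since $\beta H\ge\alpha_y^\top U_t^*$,
$$
\mathbb E[Q(y)\mid\mathcal M]\ge\frac{(\alpha_y+\nu_y)^\top U_t^*}{m(y)}+(P_y-\bar P_y)^\top U_t^*=P_y^\top U_t^*.
$$
Maximizing over actions gives $\mathbb E[V_t\mid\mathcal M]\ge V_t^*$. By induction this holds at $t=0$, and averaging over $\mathcal M$, the initial state and the history proves the lemma.

To construct the noise, draw fictitious outcomes $o_{y,1},o_{y,2},\ldots$ from each $P_y$, all independent given $\mathcal M$. Let $\mathcal G$ be generated by $\mathcal M$ and these outcomes. With $\delta_o$ denoting the point mass at $o$, the posterior mean of $P_y$ after $k$ of its fictitious outcomes is
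$$
p_{y,k}=\frac{m(y)\bar P_y+\delta_{o_{y,1}}+\dots+\delta_{o_{y,k}}}{m(y)+k}.
$$
For $y$ in period $t$, define
$$
d_{y,k}=\frac{U_t^*(o_{y,k})-p_{y,k-1}^\top U_t^*}{H}\in[-1,1].
$$
We have $p_{y,k}-p_{y,k-1}=(\delta_{o_{y,k}}-p_{y,k-1})/(m(y)+k)$, and $p_{y,k}\to P_y$ by the law of large numbers. Therefore, almost surely,
$$
(P_y-\bar P_y)^\top U_t^*=H\sum_{k\ge1}\frac{d_{y,k}}{m(y)+k}. \tag{7}
$$

The family $(d_{y,k})$ satisfies the hypothesis of Lemma 2. Given a finite product of distinct members, choose a triple $y$ in it with the earliest period $t$, and then the largest $k$ that occurs with $y$. Condition on $o_{y,1},\dots,o_{y,k-1}$, and on $P_{y'}$ and all its outcomes for every $y'\ne y$. This determines $U_{t'}^*$ for all $t'\ge t$, and hence every factor other than $d_{y,k}$. The outcome $o_{y,k}$ has conditional law $p_{y,k-1}$, so $d_{y,k}$ has conditional mean zero.

Take the Gaussians $\zeta_{y,k}$ from Lemma 2 and set
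$$
w'(y)=H\sqrt{\frac\pi2}\,\sum_{k\ge1}\frac{\zeta_{y,k}}{m(y)+k}.
$$
Since $\sum_{k\ge1}(m+k)^{-2}\le1/m$, these series converge in mean square to independent centered Gaussians with variances at most $(\pi/2)H^2/m(y)$. Conditioning term by term shows that $\mathbb E[w'(y)\mid\mathcal G]$ equals (7), which is a function of $\mathcal M$. As $\pi/2<3$, we can add independent centered Gaussians to bring each variance up to $3H^2/m(y)$. The resulting noise satisfies (6). ∎

### 5.4 Analysis of on-policy noise: proof of Theorem 1

It remains to sum the right side of Lemma 1 over episodes. For a sequence $J_1,\dots,J_L$ in a set of size $N$, let
$$
k_\ell(j)=1+\#\{i<\ell:J_i=j\},
$$
and let $L_j$ be the total number of occurrences of $j$. Over those occurrences, $k_\ell(j)$ runs through $1,\dots,L_j$. Comparison with integrals and concavity then give
$$
\sum_{\ell=1}^L\frac1{\sqrt{k_\ell(J_\ell)}}\le\sum_j2\sqrt{L_j}\le2\sqrt{NL},\qquad
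\sum_{\ell=1}^L\frac1{1+k_\ell(J_\ell)}\le\sum_j\log(1+L_j)\le N\log\left(1+\frac LN\right). \tag{8}
$$
The next lemma, proved in Appendix A.2, says that weighting the first sum by Gaussian noise costs at most a factor of $\sqrt{2\log N}$, even when $J_\ell$ is chosen after seeing the noise.

**Lemma 4 (Adaptively selected noise).** *Let $N\ge2$ and let $J_1,\dots,J_L$ be random. If each $Z_\ell(j)$ is standard Gaussian and independent of $(J_1,\dots,J_{\ell-1})$, then*
$$
\mathbb E\sum_{\ell=1}^L\frac{Z_\ell(J_\ell)^+}{\sqrt{k_\ell(J_\ell)}}\le2\sqrt{2NL\log N}.
$$

*Proof of Theorem 1.* If $N=1$, there is only one policy and the regret is zero. Otherwise, Lemmas 1 and 3 give
$$
\mathrm{BayesRegret}(L)\le H\sum_{t=0}^{H-1}\mathbb E\sum_{\ell=1}^L\left(\frac{\beta}{m_\ell(y_t^\ell)}+\frac{\sqrt3\,Z_\ell(y_t^\ell)^+}{\sqrt{m_\ell(y_t^\ell)}}\right).
$$
Fix $t$ and put $J_\ell=y_t^\ell$, so that $m_\ell(J_\ell)\ge1+k_\ell(J_\ell)$. By (8), the first terms sum to at most $\beta N\log(1+L/N)$. They also sum to at most $2\sqrt{\beta NL}$, because $\beta/m\le\sqrt{\beta/m}$ for $m\ge\beta$. By Lemma 4, the second terms have expected sum at most $2\sqrt{6NL\log N}$. Adding over the $H$ periods gives (2). ∎

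**Remark 1.** Lemma 4 also repairs a step of the original argument. Let $\sigma$ be the standard deviation of the noise assigned to the visited triple. Corollary 3 of OVRW bounds the expected noise there by $\sqrt{2\log N\,\mathbb E[\sigma^2]}$, but their proof goes on to use the smaller quantity $\sqrt{2\log N}\,\mathbb E[\sigma]$. This is not a valid bound for a general random index. For example, take $w_1\sim\mathcal N(0,1)$ and $w_2=0$, and let $J=1$ exactly when $w_1>2$. Then $\mathbb E[w_J]>2\,\mathbb E[\sigma_J]>\sqrt{2\log2}\,\mathbb E[\sigma_J]$. Lemma 4 shows that the cumulative bound they state holds nonetheless.

## 6. Closing remarks

The coupling gives a concrete account of why RLSVI explores. Its noise has the same law as a perturbation that, on average given the environment, cancels every estimation error in the Bellman equation. The remaining randomness can only raise the expected maximum. This part of the argument works for any $\beta>0$ and any $v\ge\pi H^2/2$. It does rely on independence of the prior across triples, and it gives no worst-case guarantee.

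## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 2

Given $\mathcal G$, draw independent signs $\epsilon_i\in\{-1,1\}$ with means $d_i$. For any finite set $S$ and fixed signs $(e_i)$, expanding the product gives
$$
\mathbb P(\epsilon_i=e_i\text{ for all }i\in S)=\mathbb E\prod_{i\in S}\frac{1+e_id_i}{2}=2^{-|S|}.
$$
Unconditionally, then, the signs are independent and uniform. Let $(g_i)$ be independent standard Gaussians, independent of everything else. The variables $\zeta_i=\epsilon_i|g_i|$ are independent standard Gaussians, and $\mathbb E[\zeta_i\mid\mathcal G]=d_i\,\mathbb E|g_i|=\sqrt{2/\pi}\,d_i$. ∎

### A.2 Proof of Lemma 4

Let $Z$ be standard Gaussian and let $\psi(z)=\mathbb E(Z-z)^+$, a continuous function that decreases to zero. Fix $c\ge0$ and define $\tau>0$ by
$$
\tau^2=\mathbb E\left[((Z-c)^+)^2\right]=2\int_c^\infty\psi(z)\,dz.
$$
For $k\ge1$, let $c_k$ be the least $z\ge c$ with $\psi(z)\le\tau\sqrt{k/L}$. Since $z^+\le c_k+(z-c_k)^+$,
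$$
\frac{Z_\ell(J_\ell)^+}{\sqrt{k_\ell(J_\ell)}}\le\frac{c}{\sqrt{k_\ell(J_\ell)}}+\frac{c_{k_\ell(J_\ell)}-c}{\sqrt{k_\ell(J_\ell)}}+\sum_j\frac{(Z_\ell(j)-c_{k_\ell(j)})^+}{\sqrt{k_\ell(j)}}.
$$

We sum each of the three terms over $\ell$. By (8), the first contributes at most $2c\sqrt{NL}$.

For the second, a point $z\ge c$ lies below $c_k$ exactly when $k<L\psi(z)^2/\tau^2$. Each of the $N$ indices therefore contributes at most
$$
\sum_{k\ge1}\frac{c_k-c}{\sqrt k}=\int_c^\infty\sum_{1\le k<L\psi(z)^2/\tau^2}\frac1{\sqrt k}\,dz\le\frac{2\sqrt L}{\tau}\int_c^\infty\psi(z)\,dz=\tau\sqrt L.
$$

In the third, $Z_\ell(j)$ is independent of $k_\ell(j)$, so each of the $NL$ summands has mean at most $\tau/\sqrt L$.

The expected total is thus at most $2\sqrt{NL}\,(c+\tau\sqrt N)$. It remains to choose $c$ so that $c+\tau\sqrt N\le s:=\sqrt{2\log N}$. If $N=2$, take $c=0$. Then $\tau^2=1/2$ and $c+\tau\sqrt N=1<s$. If $N\ge3$, take $c=s-2/s\ge0$. The inequality $u^+\le e^{u-1}$ with $u=s(Z-c)/2$ gives $(Z-c)^+\le(2/s)e^{s(Z-s)/2}$. Hence
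$$
\tau^2\le\frac4{s^2}\,\mathbb E\,e^{sZ-s^2}=\frac4{s^2N},
$$
and $c+\tau\sqrt N\le s$. ∎

## References

P. Agrawal, J. Chen and N. Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. *AAAI*, 2021. arXiv:2010.12163.

*Efficient randomized sampling for linear bandits with optimal minimax regret.* Preprint, arXiv:2612.40460.

S. Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.

T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

J. Jakubowski and S. Kwapień. On multiplicative systems of functions. *Bull. Acad. Polon. Sci. Sér. Sci. Math.*, 27, 1979.

G. A. Karagulyan. Probability inequalities for multiplicative sequences of random variables. arXiv:2001.01070, 2020.

T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73, 1976.

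M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

I. Osband and B. Van Roy. Gaussian-Dirichlet posterior dominance in sequential learning. arXiv:1702.04126, 2017.

I. Osband, B. Van Roy, D. J. Russo and Z. Wen. Deep exploration via randomized value functions. *Journal of Machine Learning Research*, 20, 2019. arXiv:1703.07608.

I. Osband, B. Van Roy and Z. Wen. Generalization and exploration via randomized value functions. *ICML*, 2016. arXiv:1402.0635.

D. Russo. Worst-case regret bounds for exploration via randomized value functions. arXiv:1906.02870, 2019.

E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12, 1984.

Z. Wen. *Efficient Reinforcement Learning with Value Function Generalization*. PhD thesis, Stanford University, 2014.
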